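# THE LIMITS OF SAFE CONSTRAINT DROPPING FROM RECALCULATED MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $b$ | Negative gradient of the objective function |
| $d^k$ | Projected-gradient direction after $k$ constraints are dropped |
| $G$ | $n\times m$ matrix of constraint gradients $g_1,\dots,g_m$ |
| $\ell$ | $\ln m$ |
| $m$ | Number of constraints which hold with equality |
| $n$ | Number of variables |
| $S_k$ | Set retained after $k$ constraints are dropped |
| $\lambda^k$ | Multipliers of $S_k$, extended by zeros |
| $\bar\lambda$ | $G^Tb$, whose signs are those of the single-constraint multipliers |
| $\nu$ | $n-m$ |

## 1. INTRODUCTION

Gradient-projection methods differ in how freely they release constraints. Releasing many at once tends to save iterations (Ref. 1), but the step may then violate a constraint which has just been released. One constraint with a negative multiplier can always be dropped without this danger (Refs. 2 and 3).

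For several constraints, Das (Ref. 4, Theorem 2) gave a guarantee involving only signs. The multipliers are recalculated after each drop, and a constraint may be dropped only at the stage where its multiplier first becomes negative. This is the basis of his logic for more than three constraints. The condition is sufficient for safety but not necessary. It is therefore natural to ask whether the same information supports a weaker condition, and how many constraints any such condition can release.

Other guarantees restrict the problem. Chandrasekaran's method (Ref. 5) applies when the inverse Gram matrix has no positive off-diagonal entry. Kosachev (Ref. 6) characterizes the Hessians for which permanent deletion of a most negative coordinate always solves a quadratic program on a simplex. The multiplier signs of all subsets together form a unique sink orientation (Refs. 7 and 8). Greedy selection with Gaussian data has been analyzed for sparse recovery (Ref. 9). To the writer's knowledge, neither of the two questions above has been answered.

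Chapter 2 contains the definitions. Chapter 3 answers the first question for nonzero multipliers. The condition of Das is *necessary* if safety is to be inferred from the signs of the recalculated multipliers. If their values are used, the exact condition is that the inverse of a certain triangular matrix be nonpositive. This leads to a stronger logic.

Chapters 4 and 5 answer the second question for independent standard normal gradients. When $n/m$ tends to a constant greater than one, the following counts hold with probability tending to one as $m\to\infty$.

| Method | Constraints dropped |
|---|---|
| The logic of Das | exactly 3 |
| Any sequential logic, safety inferred from signs | at most 3 |
| Any order chosen with hindsight, safety inferred from signs | at most 5 |
| The logic of Section 3.4 | $(1+o(1))\log_2m$ |
| Any sequential logic, safety inferred from values | at most $(1+o(1))\log_2m$ |
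| Any order chosen with hindsight, safety inferred from values | fewer than $2\log_2m$ |
| The desired active set | $(\tfrac12+o(1))m$ |

A sequential logic is one which selects each constraint from the multipliers calculated so far. The last two lines hold for all $n\ge m$. When $n-m$ is of order $m^\alpha$, with $\alpha>0$ fixed, the number 3 becomes $1+\lfloor2/\alpha\rfloor$.

These bounds concern guarantees of the type given by Das, which rest on the recalculated multipliers alone. They do not restrict a method which evaluates the dropped constraints along the step. The results on values assume that neither the lengths of the gradients nor $\bar\lambda$ are used.

The factor two between sequential choice and hindsight parallels the one for cliques in random graphs, and the counting here follows that model (Ref. 10). The idea of following a Wishart matrix through adaptive observations is familiar from lower bounds for linear regression (Ref. 11).

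## 2. REVIEW OF SAFE DROPPING

Let $m$ constraints, each of the form "$\le0$", hold with equality at a feasible point. Their gradients are assumed linearly independent, and the metric is the identity. For $S\subseteq\{1,\dots,m\}$ put

$$\lambda^S=(G_S^TG_S)^{-1}G_S^Tb,\qquad d^S=b-G_S\lambda^S .$$

The complement of $S$ is *safe* if $g_i^Td^S\le0$ for all $i\notin S$. The set $S$ is the *desired active set* if, in addition, its multipliers are positive. When no multiplier of any subset vanishes, there is exactly one such set (Ref. 12).

A *sequence* is a list $i_1,\dots,i_p$ of distinct constraints. At stage $k$ the first $k$ of them have been dropped. The *record* of the sequence is $(\lambda^0,\dots,\lambda^p)$. It is assumed throughout that $\lambda^k_j\neq0$ for $j\in S_k$.

**Definition.** A sequence is *value-certified* if $\{i_1,\dots,i_p\}$ is safe in every problem, with the same $m$ and $n$, in which the sequence has the same record. It is *sign-certified* if this set is safe in every such problem in which the record has the same signs.

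A logic which sees only the record and is safe on every problem can stop only at a value-certified sequence. If it sees only the signs, the sequence must be sign-certified. Dropping a block of constraints yields part of the record obtained by dropping them singly, so all upper bounds below also cover blocks.

Constraint $j\in S_k$ is a *fresh violator* at stage $k$ if $\lambda_j^k<0$ and $\lambda_j^l>0$ for all $l<k$. The condition of Das is that $i_{k+1}$ be a fresh violator at stage $k$ for every $k<p$. For $m>3$ his logic drops all constraints if $\bar\lambda<0$. Otherwise it normalizes the gradients and repeatedly drops the fresh violator with the most negative multiplier, until there is none.

## 3. CERTIFICATES OF SAFETY

### 3.1 Introduction

Number the constraints so that $i_k=k$. For $1\le i,k\le p$ define

$$u_k=\lambda^{k-1}-\lambda^k,\qquad V_{ki}=(u_k)_i,\qquad y_i=g_i^Td^p,\qquad \tau_k=|d^k-d^{k-1}|^2 .$$

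The matrix $V$ is determined by the record. It is upper triangular, with nonzero diagonal entries $\lambda_k^{k-1}$. Safety means $y\le0$. The following lemma shows exactly what the record leaves undetermined.

**Lemma 1.**

(i) In every problem $\tau_k=\bar\lambda^Tu_k>0$, and

$$Vy=\tau. \tag{1}$$

(ii) Let vectors $\lambda^0,\dots,\lambda^p$ with supports $S_0,\dots,S_p$ be given, together with positive numbers $\tau_1,\dots,\tau_p$ and a positive definite matrix $C$ of order $m-p$. Some problem has this record, these $\tau_k$, and Gram matrix $C$ for its retained gradients.

**Proof.** (i) The vector $Gu_k=d^k-d^{k-1}$ is nonzero. It lies in the span of the gradients of $S_{k-1}$ and is orthogonal to those of $S_k$. Hence the vectors $Gu_k$ are mutually orthogonal, and are orthogonal to $d^0$ and $G\lambda^p$. Since $d^p=d^0+\sum_kGu_k$ and $b=d^p+G\lambda^p$,

$$u_k^TG^Td^p=u_k^TG^Tb=\tau_k .$$

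Finally $G^Td^p=(y,0)$.

(ii) The vectors $u_1,\dots,u_p$ and the coordinate vectors $e_{p+1},\dots,e_m$ form a basis of $\mathbb R^m$. Define $G$ on this basis as follows. Put $Gu_k=\sqrt{\tau_k}\,e_k$, and take $g_{p+1},\dots,g_m$ in the span of $e_{p+1},\dots,e_m$ with Gram matrix $C$. Put $b=G\lambda^0$.

The gradients of $S_k$ then have the same span as $e_{k+1},\dots,e_m$. The vector $b-G\lambda^k=\sum_{l\le k}\sqrt{\tau_l}\,e_l$ is orthogonal to this span. So $\lambda^k$ is the multiplier vector of $S_k$, and the $\tau_k$ are as prescribed. ∎

### 3.2 Certificates from Values

**Theorem 1.** A sequence with nonzero multipliers is value-certified if and only if $V^{-1}$ has no positive entry.

**Proof.** By Lemma 1, the vectors $y$ compatible with the record are exactly the vectors $V^{-1}\tau$ with $\tau>0$. All of them are nonpositive if and only if every column of $V^{-1}$ is nonpositive. ∎

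For $p=2$ the condition is $\lambda_1^0<0$, $\lambda_2^1<0$ and $\lambda_2^1\le\lambda_2^0$. Thus the second constraint may already have been a violator, provided that its multiplier has not risen.

If the values of $\bar\lambda$ are used as well, Lemma 1(i) gives $\tau$ and hence $y$ exactly. This amounts to evaluating the dropped constraints, which is why these values are excluded from the record.

### 3.3 Certificates from Signs

Adding rows $k,\dots,p$ of eqn. (1) gives

$$\sum_{i=k}^p\lambda_i^{k-1}y_i=\tau_k+\dots+\tau_p>0,\qquad k=1,\dots,p. \tag{2}$$

This inequality is eqn. (13) of Ref. 4, and its consequence for signs is the orientation condition of Ref. 8. The sufficiency part of the next theorem is due to Das.

**Theorem 2.** A sequence with nonzero multipliers is sign-certified if and only if it satisfies the condition of Das. The condition remains necessary when the signs of $\bar\lambda$ are also known, provided that $\bar\lambda_h,\lambda_h^0,\dots,\lambda_h^p$ are all positive for some retained constraint $h$.

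**Proof.** Under the condition, the coefficient of $y_k$ in eqn. (2) is negative and the other coefficients are positive. Backward induction gives $y_p,\dots,y_1<0$.

Suppose that the condition fails. There is then a vector $y\in\{-1,1\}^p$, with at least one positive entry, for which every sum in eqn. (2) contains a positive term. To find it, first take $y_k=\operatorname{sign}\lambda_k^{k-1}$. If all these entries are negative, then $\lambda_j^{k-1}<0$ for some $k<j\le p$. Change this $y_k$ to $+1$. The $k$th sum has the positive term $i=j$, and every other sum keeps its positive first term.

Now alter the magnitudes of $\lambda_k^{k-1},\dots,\lambda_p^{k-1}$, keeping their signs, so that the $k$th sum equals $p-k+1$. This is done by enlarging a positive term and rescaling, separately for each $k$. The new record satisfies $Vy=(1,\dots,1)^T$. Lemma 1 with all $\tau_k=1$ gives a problem having this record and this $y$, and it is unsafe.

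For the last assertion, also set $\lambda_h^k=p-k+1$ for $0\le k\le p$. Let $a$ have the prescribed signs of $\bar\lambda$, with $a_h=1$ and all other entries of magnitude at most $\varepsilon$. As $\varepsilon\to0$, the numbers $\tau_k=a^Tu_k$ and $a^T\lambda^p$ tend to one. Write $a'$ and $\lambda'$ for the retained parts of $a$ and $\lambda^p$. For small $\varepsilon$ the matrix

$$C=\frac{a'a'^T}{a'^T\lambda'}+I-\frac{\lambda'\lambda'^T}{|\lambda'|^2}$$

is positive definite, and $C\lambda'=a'$.

In the problem supplied by Lemma 1(ii), the vectors $G^Tb$ and $a$ have the same inner product with each $u_k$ and the same retained entries. Hence $\bar\lambda=a$. Since $V^{-1}\tau\to y$, the problem is unsafe for small $\varepsilon$. ∎

Lemma 1(ii) can also be applied to a longer sequence. In Theorem 1 and the first assertion of Theorem 2, nothing is therefore gained by calculating further stages and then returning to stage $p$.

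### 3.4 Active-constraint Logic

Project $b,g_{i_1},\dots,g_{i_k}$ on the span of the gradients of $S_k$. For $j\in S_k$, let $v_j^k\in\mathbb R^{k+1}$ list the coefficients of $g_j$ in these projections. Its first entry is $\lambda_j^k$. Its last entry is denoted by $\beta_j^k$, so that $\beta^0=\lambda^0$. With $i=i_{k+1}$, one further projection gives

$$v_j^{k+1}=\bigl(v_j^k+\beta_j^{k+1}v_i^k,\ \beta_j^{k+1}\bigr),\qquad \lambda_j^{k+1}=\lambda_j^k+\beta_j^{k+1}\lambda_i^k . \tag{3}$$

The second equation determines $\beta^{k+1}$ from the record. All the vectors $v_j^k$ can thus be maintained from the record alone.

Call $j$ *eligible* at stage $k$ if the first entry of $v_j^k$ is negative and its other entries are nonnegative.

**Lemma 2.** A sequence is value-certified if and only if each of its constraints is eligible when dropped.

**Proof.** Let $i_k=k$. Let $q_k$ be the unit vector along the component of $g_k$ orthogonal to $g_{k+1},\dots,g_m$. Put $z_k=q_k^Tb$ and $R_{ki}=q_k^Tg_i$. The $p\times p$ matrix $R$ is lower triangular with positive diagonal, and

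$$Gu_k=z_kq_k,\qquad v_k^{k-1}=(z_k,R_{k1},\dots,R_{k,k-1})/R_{kk}. \tag{4}$$

Taking inner products of the first equation with $q_1,\dots,q_p$ gives $VR^T=\operatorname{diag}(z)$. Hence $(V^{-1})_{ik}=R_{ki}/z_k$. By Theorem 1, the sequence is value-certified exactly when

$$z_k<0\quad(1\le k\le p),\qquad R_{ki}\ge0\quad(1\le i<k\le p). \tag{5}$$

By eqn. (4) this is eligibility at every stage. ∎

The following logic results.

I. Calculate $\lambda^0$.

II. If no constraint is eligible, stop. Otherwise drop the eligible constraint with the most negative multiplier.

III. Recalculate the multipliers, apply eqn. (3), and return to II.

### 3.5 Conclusion

The condition of Das cannot be weakened on the evidence of signs, and eligibility cannot be weakened on the evidence of values. The difference can be large. With orthonormal gradients a sign-certified sequence has at most one member, whereas the logic above drops every violator. Both kinds of certificate pass to initial parts of a sequence.

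## 4. RANDOM PROBLEMS: ARBITRARY ORDERS

### 4.1 Introduction

From now on $g_1,\dots,g_m,b$ are independent standard normal vectors in $\mathbb R^n$, with $n=n(m)\ge m$. Almost surely no multiplier vanishes. The abbreviation w.h.p. means with probability tending to one as $m\to\infty$. The notation $\nu\asymp m^\alpha$ means that $\nu/m^\alpha$ stays between two positive constants.

The first-order decrease of the objective along $d^S$ is $b^Td^S=|d^S|^2$. The *gain* from dropping the complement of $S$ is accordingly defined as $|d^S|^2-|d^0|^2$.

### 4.2 Bounds for All Sequences

**Theorem 3.** For independent standard normal data the following hold.

(i) W.h.p. the desired active set drops $(\frac12+o(1))m$ constraints and has gain $(\frac12+o(1))m$.

(ii) W.h.p. every value-certified sequence has length less than $2\log_2m$ and gain at most $20\ell^2$.

(iii) The probability that some value-certified sequence ends at the desired active set is at most $2^{-m+O(\ell^2)}$.

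(iv) If $\nu\asymp m^\alpha$ with $\alpha>0$ fixed, then w.h.p. every sign-certified sequence has length at most $1+4/\alpha$.

**Proof.** (i) Fix $S$. Consider the $m$ numbers $\lambda_j^S$ for $j\in S$ and $g_j^Td^S$ for $j\notin S$. Replacing $g_j$ by $-g_j$ reverses exactly one of them. It changes neither the distribution nor the gain. So $S$ is desired with probability $2^{-m}$, independently of its gain, which has the law $\chi^2_{m-|S|}$. The law of large numbers gives (i).

(ii) Fix a sequence and number it $1,\dots,p$. Expose the gradients in the order $g_m,\dots,g_1$, and then expose $b$. Rotational invariance shows that the variables $z_k$ and $R_{ki}$, $i\le k$, are independent. The variable $R_{kk}^2$ has the law $\chi^2_{\nu+k}$, while $z_k$ and $R_{ki}$, $i<k$, are standard normal.

Thus eqn. (5) has probability exactly $2^{-p(p+1)/2}$. For $p=\lceil2\log_2m\rceil$, the expected number of value-certified sequences of length $p$ is at most

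$$m^p\,2^{-p(p+1)/2}\le 1/m.$$

The gain of a fixed sequence is $\sum z_k^2$. It exceeds $20\ell^2$ with probability at most $2^{p/2}e^{-5\ell^2}$. For large $m$ there are at most $e^{3\ell^2}$ sequences of length below $2\log_2m$. This proves (ii).

(iii) Reversing a retained gradient reverses its final multiplier and leaves $z$ and $R$ unchanged. So the probability in question is at most

$$\sum_p m^p\,2^{-p(p+1)/2}\,2^{-(m-p)}=2^{-m+O(\ell^2)}.$$

(iv) In a sign-certified sequence $\lambda_{k+1}^{k-1}>0>\lambda_{k+1}^k$, by Theorem 2. Eqn. (3) then gives

$$|\lambda_{k+1}^k|\le|\beta_{k+1}^k|\,|\lambda_k^{k-1}|. \tag{6}$$

By eqn. (4) this reads $|z_{k+1}|\le|z_k|\,|R_{k+1,k}|/R_{kk}$.

Let $p$ be the least integer greater than $1+4/\alpha$. Except with probability smaller than every power of $1/m$, the numbers $|z_1|$ and $|R_{k+1,k}|$ are at most $\ell$, and every $R_{kk}$ is at least $\sqrt\nu/2$. In that case certification requires $|z_k|\le(2\ell)^k\nu^{-(k-1)/2}$ for $k=2,\dots,p$. These events are independent. The expected number of sign-certified sequences of length $p$ is therefore at most

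$$m^{p+o(1)}\nu^{-p(p-1)/4}+o(1).$$

This tends to zero because $\alpha(p-1)>4$. ∎

### 4.3 Conclusion

Das cautioned that a search through all orders permitted by his theorem might find no set satisfying the Kuhn-Tucker conditions. On Gaussian problems such a search succeeds with exponentially small probability, even with the weaker condition of Theorem 1. W.h.p. it obtains only a fraction $O(\ell^2/m)$ of the available gain.

## 5. RANDOM PROBLEMS: SEQUENTIAL LOGICS

### 5.1 Introduction

A *sequential logic* selects $i_{k+1}$ as a measurable function of $\lambda^0,\dots,\lambda^k$ and of an independent random seed. No limit is placed on its computing effort. For the upper bounds it may be assumed to continue until no constraint remains, and it is credited with the longest certified initial part of its sequence.

In this chapter $\nu\asymp m^\alpha$ with $\alpha>0$ fixed, and $m$ is large. Stage $k$ is *regular* if $k\le3\ell$ and every entry of every $v_j^l$, $l\le k$, has magnitude at most $\ell^2/\sqrt\nu$. Regularity is determined by the record.

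A law for a vector $(\beta_j)$ is *good* if its entries are independent normal variables with means $a_j$ and a common standard deviation $\sigma$, where

$$\tfrac12\le\sigma\sqrt\nu\le2,\qquad |a_j|\le\sigma\nu^{-1/3}. \tag{7}$$

The next lemma, proved in Appendix A, says that a sequential logic can hardly predict the effect of its next drop.

**Lemma 3.**

(i) W.h.p. all stages $k\le3\ell$ of all sequences are regular.

(ii) For any sequential logic, condition on the seed and on the record up to a regular stage $k$. The law of $\beta^{k+1}$ is a mixture in which good laws have total weight at least $1-1/m$. The same is true of the law of $\beta^0$.

Each one-step estimate below is made under a good component of this mixture. Only $O(\ell)$ stages are involved, so the other components contribute probability $o(1)$.

### 5.2 Certificates from Signs

**Theorem 4.** Let the data be independent standard normal, let $\nu\asymp m^\alpha$ with $\alpha>0$ fixed, and put $K=\lfloor2/\alpha\rfloor$.

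(i) For every sequential logic, w.h.p. the longest sign-certified initial part has length at most $K+1$.

(ii) W.h.p. the logic of Das drops exactly $K+1$ constraints.

**Proof.** Put $w_j^k=\sqrt\nu\,\lambda_j^k$. By eqn. (3), under a good law the variables $w_j^{k+1}$ are independent and normal. Their common standard deviation is

$$s=\sigma\,|w^k_{i_{k+1}}|,$$

and the mean of $w_j^{k+1}$ is within $s$ of $w_j^k$. Along a sign-certified sequence, eqn. (6) and regularity give

$$|w^k_{i_{k+1}}|\le\ell^{2k+2}\nu^{-k/2}. \tag{8}$$

(i) Since $\alpha(K+1)>2$, there is $\theta\in(0,1)$ with $\theta\alpha(K+1)>2$. Define

$$\Phi_k=\sum_{j\in S_k}|w_j^k|^{-\theta}.$$

For standard normal $\xi$ and all real $c$, one has $E|c+s\xi|^{-\theta}\le C_\theta\max(|c|,s)^{-\theta}$. If $c$ is within $s$ of $w_j^k$, this maximum is at least $|w_j^k|/2$. The conditional mean of $\Phi_{k+1}$ is therefore $O(\Phi_k)$. Likewise the mean of $\Phi_0$ under a good law is $O(m)$.

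Markov's inequality, used once per stage, shows that w.h.p. $\Phi_{K+1}\le m\ell^{K+2}$. If the first $K+2$ drops were sign-certified, eqn. (8) would give $\Phi_{K+1}\ge m^{\theta\alpha(K+1)/2-o(1)}$. The two bounds are incompatible.

(ii) Consider first the rule which drops the fresh violator with the most negative $w_j^k$, without normalization. This is a sequential logic. Let $P_k$ consist of the constraints whose multipliers are positive at all stages $0,\dots,k$. Put

$$t_k=\nu^{-k/2}\ln\ell .$$

Then $mt_K\to\infty$, because $\alpha K\le2$.

It will be shown by induction that for $k=0,\dots,K$ there is a constant $c_k>0$ such that w.h.p. the following hold.

(a) Some fresh violator at stage $k$ has $w_j^k\le-t_k$.

(b) For every $t$ with $t_K/2\le t\le\min(1,t_k/2)$, at least $c_kmt$ members of $P_k$ have $w_j^k\le t$.

One estimate is used at each stage. By Chebyshev's inequality, a sum of independent indicators with mean at least $cmt$ falls below half its mean with probability at most $4/(cmt)$. Summed over $t=t_K/2,\,t_K,\,2t_K,\dots$, these probabilities tend to zero. Intermediate values of $t$ cost only a factor two in the count.

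At stage 0 the $w_j^0$ are independent normal variables, with standard deviation in $[\frac12,2]$ and means $o(1)$. Each is below $-\ln\ell$ with probability $m^{-o(1)}$, which gives (a). Their densities on $[0,1]$ are bounded below, which gives (b).

Suppose that (a) and (b) hold at stage $k<K$. By (a) and eqns. (7) and (8),

$$t_{k+1}/2\le s\le\min(1,t_k/2).$$

By (b), at least $c_kms$ members of $P_k$ have $w_j^k\le s$. For each of these, $w_j^{k+1}$ has density at least $c/s$ on $[-3s,s]$, where $c>0$ is absolute.

The number of them which land in $[-3s,-2s]$ has mean at least $cc_kms\to\infty$. This gives (a) at stage $k+1$. For $t\le s$, the number which land in $(0,t]$ has mean at least $cc_kmt$. This gives (b). The rule therefore makes $K+1$ drops, and by (i) it then finds no fresh violator.

It remains to show that normalization w.h.p. changes none of these choices. At stage $k\le K$ consider the members of $P_{k-1}$, or all constraints if $k=0$. Their values $w_j^k$ are independent normal variables with a common standard deviation $s$ and means at least $-s$. W.h.p. each is within $\ell s$ of its mean. The negative ones then have magnitude at most $2\ell s$.

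Let $F$ be the standard normal distribution function, and put $\delta=n^{-1/4}$. Since $F'/F=O(\ell)$ on $[-\ell-1,\infty)$,

$$F(r)-F(r-\delta)\le O(\delta\ell)\,F(r)\qquad(r\ge-\ell).$$

Apply this to one candidate $j$, conditionally on the others, with $r$ the standardized position of their minimum. Consider the event that $j$ is the smallest, lies within $\ell s$ of its mean, and lies within $\delta s$ of the second smallest. Its probability is at most $O(\delta\ell)$ times the probability that $j$ is the smallest. Summing over $j$ shows that w.h.p. the two smallest values differ by more than $\delta s$.

Normalization replaces $\lambda_j^k$ by $|g_j|\lambda_j^k$. W.h.p. every ratio $|g_j|/\sqrt n$ is within $n^{-1/3}$ of one. Up to a common factor, each negative candidate then moves by at most $2\ell sn^{-1/3}<\delta s/2$, so the choice is unchanged. Finally, the case $\bar\lambda<0$ has probability $2^{-m}$. ∎

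### 5.3 Certificates from Values

**Theorem 5.** Let the data be independent standard normal, let $\nu\asymp m^\alpha$ with $\alpha>0$ fixed, and let $\omega\to\infty$ arbitrarily slowly.

(i) For every sequential logic, w.h.p. the longest value-certified initial part has length at most $\log_2m+\omega$.

(ii) W.h.p. the logic of Section 3.4 drops at least $\log_2m-\omega$ constraints.

**Proof.** It may be assumed that $\omega\le\ell$, so that only stages below $3\ell$ occur. While the stages are regular, eqn. (3) changes an existing entry of $v_j^k$ by at most $\ell^4/\nu$ per stage. Hence $v_j^k$ differs from $(\beta_j^0,\dots,\beta_j^k)$ by less than $\eta=\nu^{-5/6}$ in each entry.

Let $N_k^+$ count the $j\in S_k$ for which $-\beta_j^0,\beta_j^1,\dots,\beta_j^k$ are all at least $-\eta$. Let $N_k^-$ count those for which they are all at least $\eta$. At a regular stage, the number of eligible constraints lies between $N_k^-$ and $N_k^+$. By eqn. (7), under a good law the constraints pass the next test independently, each with probability $\frac12+O(\nu^{-1/3})$.

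(i) Iterating Lemma 3(ii) gives

$$E\bigl[N_k^+;\ \text{stage }k\text{ is regular}\bigr]\le m\Bigl(\tfrac12+O(\nu^{-1/3})+\tfrac1m\Bigr)^{k+1}\le m2^{-k}.$$

At $k=\lfloor\log_2m+\omega\rfloor$ this tends to zero. So w.h.p. no constraint is eligible at that stage, and Lemma 2 applies.

(ii) W.h.p. $N_0^-\ge m/3$. Suppose that $N_k^-=N\ge1$ at a regular stage. At most one of these $N$ constraints is dropped next. Chebyshev's inequality gives

$$N_{k+1}^-\ge\frac N2\Bigl(1-O(\nu^{-1/3})-3N^{-1/3}\Bigr), \tag{9}$$

except with conditional probability $N^{-1/3}+1/m$.

Put $k^*=\lfloor\log_2m-\omega\rfloor$. Then

$$\sum_{k\le k^*}\bigl(m2^{-k}/4\bigr)^{-1/3}=O(2^{-\omega/3}),\qquad k^*\nu^{-1/3}\to0.$$

As long as $N_k^-\ge m2^{-k}/4$, the failure probabilities therefore have sum $o(1)$, and the bracketed factors in eqn. (9) have product $1-o(1)$. By induction, w.h.p. this lower bound holds for all $k\le k^*$. An eligible constraint then exists at each of the stages $0,\dots,k^*$. ∎

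### 5.4 Conclusion

On these random problems the logic of Das is optimal among sequential logics with sign certificates. The logic of Section 3.4 is optimal among those with value certificates, up to an additive term which grows arbitrarily slowly.

## 6. CONCLUSIONS

For nonzero multipliers, Theorem 2 of Ref. 4 is the best possible statement about the signs of successively recalculated multipliers. Its exact counterpart for values is Theorem 1 above.

On Gaussian problems with $n/m$ tending to a constant greater than one, passing from signs to values raises the number of constraints dropped from three to about $\log_2m$. No sequential logic resting on the same evidence does essentially better, although about $m/2$ constraints should be dropped. A logic which is to approach the desired active set with guaranteed safety must use further information, such as the values of $\bar\lambda$.

The hindsight bounds of Theorem 3 are not claimed to be attained. The exact sequential counts when $n-m=m^{o(1)}$ remain open.

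## REFERENCES

1. Lenard, M. L., "A Computational Study of Active Set Strategies in Nonlinear Programming with Linear Constraints," Mathematical Programming 16, 1979, pp. 81-97.

2. Powell, M. J. D., "Introduction to Constrained Optimization," in Numerical Methods for Constrained Optimization, Gill, P. E., and Murray, W., editors, Academic Press, 1974, pp. 1-28.

3. Sargent, R. W. H., "Reduced-gradient and Projection Methods for Nonlinear Programming," in the same volume, pp. 149-174.

4. Das, A., "An Active-Constraint Logic for Nonlinear Programming," Ph.D. Dissertation, Virginia Polytechnic Institute and State University, 1982.

5. Chandrasekaran, R., "A Special Case of the Complementary Pivot Problem," Opsearch 7, 1970, pp. 263-268.

6. Kosachev, A., "Minimum-coordinate Elimination on a Simplex: Polynomial First-step Safety and coNP-complete Correctness," arXiv:2610.33908, 2026.

7. Stickney, A., and Watson, L., "Digraph Models of Bard-type Algorithms for the Linear Complementarity Problem," Mathematics of Operations Research 3, 1978, pp. 322-333.

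8. Szabó, T., and Welzl, E., "Unique Sink Orientations of Cubes," Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 547-555.

9. Fletcher, A. K., and Rangan, S., "Orthogonal Matching Pursuit: A Brownian Motion Analysis," arXiv:1105.5853, 2011.

10. Grimmett, G. R., and McDiarmid, C. J. H., "On Colouring Random Graphs," Mathematical Proceedings of the Cambridge Philosophical Society 77, 1975, pp. 313-324.

11. Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B., "The Gradient Complexity of Linear Regression," Proceedings of the Conference on Learning Theory, 2020.

12. Samelson, H., Thrall, R. M., and Wesler, O., "A Partition Theorem for Euclidean n-Space," Proceedings of the American Mathematical Society 9, 1958, pp. 805-807.

13. Muirhead, R. J., Aspects of Multivariate Statistical Theory, Wiley, 1982, Chapter 3.

## APPENDIX A

Lemma 3 is proved here. Two standard facts are used (Ref. 13).

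(F1) Let $H$ have $N\ge r$ independent rows with law $\mathcal N(0,\Psi^{-1})$ in $\mathbb R^r$. Then $A=H^TH$ has density proportional to $(\det A)^{(N-r-1)/2}\exp(-\frac12\operatorname{tr}A\Psi)$.

(F2) Regress a standard normal vector on an independent standard normal $N\times r$ matrix. The coefficient vector has the law of $\xi/\chi$, where $\xi$ is standard normal in $\mathbb R^r$ and $\chi^2$ is independent of $\xi$ with law $\chi^2_{N-r+1}$.

**Part (i).** For a fixed sequence, (F2) shows that each entry of $v_j^k$ is a standard normal variable divided by an independent $\chi_{\nu+k+1}$ variable. Its magnitude exceeds $\ell^2/\sqrt\nu$ with probability at most $2e^{-\ell^4/8}+e^{-c\nu}$, for an absolute $c>0$. The sequences of length at most $3\ell$ have $e^{O(\ell^2)}$ entries in all, and a union bound applies.

**Part (ii).** The assertion about $\beta^0$ follows from (F2).

For the general step, fix $i_1,\dots,i_k$ and $i=i_{k+1}$. Write $S=S_k$, $r=m-k$ and

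$$A=G_S^TG_S,\qquad X=[\,b,g_{i_1},\dots,g_{i_k}],\qquad Z=A^{-1}G_S^TX .$$

The rows of $Z$ are the vectors $v_j=v_j^k$. Let $T$ be the Gram matrix of the residual columns $X-G_SZ$.

The record up to stage $k$ is a function of $(Z,T)$. Indeed, the entries of $\lambda^l$ outside $S$ are found by regressing the residual of $b$ on the residuals of $g_{i_{l+1}},\dots,g_{i_k}$, which requires only $T$. The entries in $S$ are then a known combination of the columns of $Z$. The event that the logic selects the fixed indices is therefore determined by $(Z,T)$ and the seed. It suffices to find the law of $\beta^{k+1}$ given $(Z,T)$.

Given $G_S$, the columns of $Z$ are independent with law $\mathcal N(0,A^{-1})$. The matrix $T$ is independent of them, with a law which does not depend on $G_S$. By Bayes' formula and (F1), the conditional density of $A$ is proportional to

$$(\det A)^{(n-r-1)/2+(k+1)/2}\exp\bigl(-\tfrac12\operatorname{tr}A\Psi\bigr),\qquad \Psi=I+ZZ^T. \tag{A1}$$

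So $A$ may be represented as $H^TH$, where $H$ has $n+k+1$ independent rows with law $\mathcal N(0,\Psi^{-1})$. This law depends only on $Z$, which is determined by the record. The vector $\beta^{k+1}$ is a function of $A$. It consists of the coefficients in the regression of column $i$ of $H$ on the matrix $H'$ of the other columns.

Let $Z'$ be $Z$ without row $i$, and put $\psi=1+|v_i|^2$. Column $i$ of $H$ equals $-H'Z'v_i/\psi$ plus independent normal noise of variance $1/\psi$ in each entry. The rows of $H'$ have inverse covariance matrix

$$I+Z'Z'^T-\frac{Z'v_iv_i^TZ'^T}{\psi}=I+Z'(I+v_iv_i^T)^{-1}Z'^T .$$

Standardizing $H'$ and applying (F2) gives, jointly in $j$,

$$\beta_j^{k+1}\overset{d}{=}-\frac{v_j^Tv_i}{\psi}+\frac{\xi_j+v_j^T(I+v_iv_i^T)^{-1/2}\xi'}{\sqrt\psi\,\chi}. \tag{A2}$$

Here the $\xi_j$ are standard normal, $\xi'$ is standard normal in $\mathbb R^{k+1}$, $\chi^2$ has the law $\chi^2_{\nu+2k+3}$, and all are independent.

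Condition on $\xi'$ and $\chi$. The entries in eqn. (A2) are then independent and normal, with common standard deviation $\sigma=1/(\sqrt\psi\,\chi)$. Their means satisfy

$$|a_j|/\sigma\le|v_j|\,|v_i|\,\chi+|v_j|\,|\xi'| .$$

At a regular stage $|v_j|^2=O(\ell^5/\nu)$ for all $j$. With probability at least $1-1/m$, one has $\nu/2\le\chi^2\le2\nu$ and $|\xi'|\le\ell$. In that case $\frac12\le\sigma\sqrt\nu\le2$ and $|a_j|/\sigma=O(\ell^5/\sqrt\nu)\le\nu^{-1/3}$, which is eqn. (7). ∎

## THE LIMITS OF SAFE CONSTRAINT DROPPING FROM RECALCULATED MULTIPLIERS

### (ABSTRACT)

Das showed that a projected-gradient step violates none of the linearized constraints dropped in succession, provided each is dropped when its multiplier first becomes negative. For independent gradients and nonzero multipliers, this condition is shown to be necessary if safety is to follow from the signs of the recalculated multipliers alone. An exact condition is also obtained when their values, and nothing else, are used.

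For independent standard normal gradients, with $m$ tight constraints, $n$ variables and $n-m$ of order $m^\alpha$ for fixed $\alpha>0$, the following hold with probability tending to one. The logic of Das drops exactly $1+\lfloor2/\alpha\rfloor$ constraints, and no logic which chooses from the multipliers seen so far obtains a longer sign certificate. With value certificates the optimum for such logics is $(1+o(1))\log_2m$, and an explicit logic attains it. For Gaussian data with any $n\ge m$, with probability tending to one no order certifies $2\log_2m$ drops, although the desired active set drops about $m/2$ constraints.
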